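\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{\partial_x}
\newcommand{\dxx}{\partial_{xx}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Rhat}{\widehat{\mathcal{R}}}
\newcommand{\Rr}{\mathcal{R}_r}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\dH}{d_{\mathrm{H}}}

\title{\bf A Short Proof of Certified Reachability for
One-Dimensional Reaction--Diffusion Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reachability analysis encloses the states that an uncertain system can attain. For scalar reaction--diffusion equations on an interval with Neumann conditions, Ouchdiri, Maghenem, Benjelloun and Saoud built such an enclosure from the Finite Element Method (FEM), Proper Orthogonal Decomposition (POD), and reachability analysis of the resulting Reduced-Order Model (ROM). Nearly all of their proof goes into bounding the reduction error uniformly in the parameter. We give a short proof of this bound, and hence of their theorem. The polygon through the snapshots at the nearest sampled parameter almost solves the FEM equation, and its Ritz projection almost solves the ROM. One energy estimate then gives an explicit bound that is linear in the first neglected singular value, the sampling radius, and the snapshot spacing. We assume diffusion bounded above and away from zero, Lipschitz dependence on the parameter, compatible initial data bounded in $H^2$, and a reaction that is Lipschitz on an invariant interval. The discrete models use the reaction truncated outside this interval. This changes nothing when their trajectories stay inside it, as the original proof presumes.
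\end{abstract}

\section{Introduction}\label{sec1}

The coefficients of a reaction--diffusion model are rarely known exactly. To certify its behaviour, one needs a set that contains the state for every admissible parameter, together with a bound on how conservative that set is.

For ordinary differential equations (ODEs), set propagation provides such sets~\cite{althoff}, and an FEM-based construction exists for linear parabolic equations~\cite{tran}. Ouchdiri, Maghenem, Benjelloun and Saoud~\cite{source} treat nonlinear reactions by enclosing the reachable set of a POD-based ROM~\cite{kv} and inflating the result by the FEM and ROM errors. Given these errors, their Theorem~1 is a triangle inequality. The difficulty lies in their Proposition~1, which bounds the ROM error uniformly in the parameter. Its proof takes seven energy estimates, three of them for the time-differentiated equation.

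Related POD analyses also rely on higher time derivatives. Garc\'ia-Archilla, John and Novo~\cite{gjn} interpolate projection errors in time to obtain bounds between snapshots, and~\cite{ggn} extends this to unsampled parameters. Both use $H^1_0$-based POD and reach higher rates than ours for smoother solutions. Ma, Xue and Zhang~\cite{mxz} transfer a mean-square error bound from a reference parameter to nearby ones through the stability of both the full and the reduced model, assuming two time derivatives.

This paper proves the theorem of~\cite{source}, including both error bounds, without differentiating the equation. The observation is that the piecewise linear interpolant of the snapshots has the stored difference quotients as its exact derivative. POD therefore controls both this curve and its derivative, with no remainder. By comparing the FEM and ROM trajectories with this curve, we handle unsampled times and unsampled parameters at once, using a single energy estimate. We need no second time derivative, no parameter sensitivity of the first one, and no affine structure in the parameter.

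The tools are classical. Comparison with a Ritz projection goes back to Wheeler~\cite{wheeler}; for comparison with an $L^2$ projection, see~\cite{cgs}. Inserting a piecewise linear curve into an evolution equation and estimating its residual comes from a posteriori analysis~\cite{nsv}. Bounds in terms of the first neglected singular value and the snapshot spacing appear for ODEs in~\cite{koca}. The use of ROM stability to change the parameter is shared with~\cite{mxz}. Our contribution is the way these are combined.

Section~\ref{sec2} sets up the models, and Section~\ref{sec3} contains the result and its proof. Section~\ref{sec4} shows that the constants must depend on the Ritz projector, and Section~\ref{sec5} concludes.

\textbf{Notation.} We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $\|g\|_T^2:=\int_0^T\|g(t)\|^2dt$, and $|\cdot|$ for the Euclidean norm. A dot denotes a time derivative. The Hausdorff distance is $\dH$; for nested sets it equals the one-sided distance used in~\cite{source}.

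\section{Reduction of the Equation}\label{sec2}

For $\Omega=(0,L)$ and $p$ in a subset $P$ of a Euclidean space, consider
\[
\Sigma:\ \begin{cases}
\dot u=d(p)\,\dxx u+f(u;p)&\text{in }\Omega\times(0,T],\\
\dx u=0&\text{on }\partial\Omega\times(0,T],\\
u(0)=u_0(p).
\end{cases}
\]

\begin{ass}\label{ass1}
The following hold with constants independent of $p\in P$.
\begin{itemize}
\item $0<\dmin\le d(p)\le\dmax$.
\item On $[0,M]$, $f(\cdot;p)$ is $L_f$-Lipschitz and $\sqrt L\,|f|\le F$. Moreover, $f(0;p)\ge0\ge f(M;p)$.
\item $u_0(p)\in C^2(\overline\Omega)$ has values in $[0,M]$, $\dx u_0(p)=0$ on $\partial\Omega$, and $\|\dxx u_0(p)\|\le D$.
\end{itemize}
\end{ass}

As in~\cite{source}, $u(t;p)$ is the classical solution with values in $[0,M]$, provided by the lower and upper solutions $0$ and $M$~\cite{pao}. In particular, $\dx u$ is continuous up to $\partial\Omega$ for $t>0$.

We truncate $f$ by setting $f(s;p):=f(0;p)$ for $s<0$ and $f(s;p):=f(M;p)$ for $s>M$. This does not affect $u$, and the bounds $L_f$ and $F$ now hold on $\R$. Fix $\mu\ge0$, for instance $\mu=L_f$, such that
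\begin{equation}\label{onesided}
(f(a;p)-f(b;p))(a-b)\le\mu(a-b)^2\quad\forall a,b,p.
\end{equation}

\begin{rem}\label{rem1}
The proof in~\cite{source} applies bounds valid on $[0,M]$ along the FEM and ROM trajectories, and so presumes that they stay in $[0,M]$. When they do, truncation leaves them unchanged. Truncation also covers the case where they do not, which matters because standard Galerkin methods have no maximum principle in general~\cite{tw}.
\end{rem}

For a finite-dimensional space $X\subset H^1(\Omega)$, a \emph{Galerkin trajectory in $X$ at $p$} is a $C^1$ curve $y$ in $X$ such that
\begin{equation}\label{gal}
(\dot y,v)+d(p)(\dx y,\dx v)=(f(y;p),v)\quad\forall v\in X.
\end{equation}
This ODE is globally Lipschitz, so each initial value yields a unique trajectory on $[0,\infty)$.

\subsection{Step 1: The Finite Element Model}

Let $X_h$ be the space of continuous piecewise linear functions on a uniform mesh of size $h$, and $P_h$ the $L^2$ projector onto it. The FEM output $u_h(\cdot;p)$ is the Galerkin trajectory in $X_h$ starting from $P_hu_0(p)$.

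For $g\in H^1$ ($g\in H^2$ in the second inequality) and $v\in X_h$,
\begin{equation}\label{fem}
\begin{gathered}
\|g-P_hg\|\le h\|\dx g\|,\quad
\|\dx(g-P_hg)\|\le h\|\dxx g\|,\\
\|\dx v\|\le\sqrt{12}\,h^{-1}\|v\|.
\end{gathered}
\end{equation}
These are standard. The third is a computation on one element. For the nodal interpolant $I_hg$, Wirtinger's inequality on each element gives $\|g-I_hg\|\le(h/\pi)^k\|\dx^kg\|$ for $k=1,2$, and $\|\dx(g-I_hg)\|\le(h/\pi)\|\dxx g\|$. The first follows by best approximation. The second follows by applying the third to $P_hg-I_hg=P_h(g-I_hg)$, since $1/\pi+\sqrt{12}/\pi^2<1$.

\subsection{Step 2: The POD Model}

Choose finitely many samples $p_j\in P$ and a uniform grid $t_k=k\tau$ of $[0,T]$, including both endpoints. Let $S:\R^{n_s}\to X_h$ be the linear map whose columns are the snapshots and their difference quotients,
\[
u_h(t_k;p_j),\qquad \frac{u_h(t_{k+1};p_j)-u_h(t_k;p_j)}{\tau}.
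\]
Equip $X_h$ with the $L^2$ inner product. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $S$, padded with zeros, and $\zeta_i$ the orthonormal left singular vectors. Then $\Phi c:=\sum_{i\le r}c_i\zeta_i$ is an isometry from $\R^r$ onto $X_r:=\mathrm{span}\{\zeta_1,\dots,\zeta_r\}$.

The Ritz projector is the linear projector $R_r$ of $X_h$ onto $X_r$ with
\begin{equation}\label{ritz}
(\dx(g-R_rg),\dx v)=0\quad\forall g\in X_h,\ v\in X_r.
\end{equation}
If $X_r$ contains the constants, it is not unique, and we fix any one choice. Let $\lambda$ be its $L^2$ operator norm. The ROM output $u_r(\cdot;p)=\Phi c(\cdot;p)$ is the Galerkin trajectory in $X_r$ starting from $R_ru_h(0;p)$. These are the basis and the ROM analysed in~\cite[(24), (34), (92)]{source}.

We need only one property of POD. The $L^2$ projector $P_r$ onto $X_r$ satisfies $I-R_r=(I-R_r)(I-P_r)$, and $(I-P_r)S$ has operator norm $\sigma_{r+1}$. Hence every column $g$ of $S$ obeys
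\begin{equation}\label{pod}
\|g-R_rg\|\le\delta:=(1+\lambda)\,\sigma_{r+1}.
\end{equation}

\subsection{Step 3: The Reachable Sets}

The reachable sets of $\Sigma$ and of the ROM are
\[
\Rcal(t):=\{u(t;p):p\in P\},\quad \Rr(t):=\{c(t;p):p\in P\}.
\]
An ODE reachability method supplies an approximation $\Ccal(t)\subset\R^r$ of $\Rr(t)$. Given $\varepsilon_h,\varepsilon_r$ such that
\begin{equation}\label{errors}
\|u-u_h\|\le\varepsilon_h,\quad\|u_h-u_r\|\le\varepsilon_r
\quad\text{on }[0,T]\times P,
\end{equation}
the enclosure proposed in~\cite{source} is
\[
\Rhat(t):=\bigcup_{\hat c\in\Ccal(t)}
\{v\in L^2(\Omega):\|v-\Phi\hat c\|\le\varepsilon_h+\varepsilon_r\}.
\]

\section{Main Result}\label{sec3}

\begin{ass}\label{ass2}
There is $L_P$ such that, for all $p,q\in P$ and $s\in[0,M]$, each of
\[
|d(p)-d(q)|,\ \ \sqrt L\,|f(s;p)-f(s;q)|,\ \ \|u_0(p)-u_0(q)\|
\]
is at most $L_P\min\{1,|p-q|\}$.
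\end{ass}

These quantities are bounded by Assumption~\ref{ass1}, so this is ordinary Lipschitz continuity. Both assumptions hold in the setting of~\cite{source}, where $f$ and $u_0$ are finite combinations of $C^{1,1}$ and $C^3$ functions with bounded Lipschitz coefficients. Set
\begin{gather*}
\rho_P:=\sup_{p\in P}\min_j|p-p_j|,\quad
\rho:=\min\{1,\rho_P\},\quad \nu:=\sqrt{\dmin},\\
K:=e^{(\mu+1/2)T},\qquad B:=K(5\dmax D+F),\\
N:=(\dmax L^2D^2+TF^2)^{1/2}.
\end{gather*}

\begin{prop}\label{prop1}
Under Assumptions~\ref{ass1} and~\ref{ass2}, with $f$ truncated as above, \eqref{errors} holds for every $h$, $r$ and $\tau$ with
\begin{align}
\varepsilon_h&=(1+K+KL_f\sqrt T)\,Nh/\nu,\label{epsh}\\
\varepsilon_r&=A_1\sigma_{r+1}+A_2\,\rho+A_3\,\tau,\label{epsr}
\end{align}
where
\begin{align*}
A_1&:=(1+\lambda)\bigl(1+K\sqrt T(1+L_f)\bigr),\\
A_2&:=KL_P\bigl(1+\lambda+2\sqrt T(1+2B/\dmin)\bigr),\\
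A_3&:=2KB\bigl(L_f\sqrt T+\dmax/\dmin\bigr).
\end{align*}
\end{prop}

\begin{rem}\label{rem2}
Let $\Lambda:=\sum_{i>r}\sigma_i^2$. Since $\rho^2\le\rho_P$,
\[
\varepsilon_r^2\le3A_1^2\Lambda+3A_2^2\rho_P+3A_3^2\tau^2.
\]
The smallness condition on $\tau$ in~\cite[(98)]{source} bounds $\tau^2$ by a data-dependent multiple of $\Lambda$. Under it, we recover the estimate $\varepsilon_r^2\le C_1\Lambda+C_2\rho_P$ of that paper, with the same factor $(1+\lambda)^2$ in the constants. Formula~\eqref{epsr} needs no such condition and has $\rho_P$ in place of $\sqrt{\rho_P}$.
\end{rem}

\begin{thm}[{cf.~\cite[Th.~1]{source}}]\label{thm1}
Let Assumptions~\ref{ass1} and~\ref{ass2} hold, and let $\varepsilon_h,\varepsilon_r$ be any numbers satisfying~\eqref{errors}, for example those of Proposition~\ref{prop1}. Then, for every $t\in[0,T]$:
\begin{itemize}
\item[(i)] if $\Rr(t)\subseteq\Ccal(t)$, then $\Rcal(t)\subseteq\Rhat(t)$;
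\item[(ii)] if $\dH(\Rr(t),\Ccal(t))\le\eta$, then
\[
\dH(\Rhat(t),\Rcal(t))\le2\varepsilon_h+2\varepsilon_r+\eta.
\]
\end{itemize}
\end{thm}

\begin{proof}
Put $\varepsilon:=\varepsilon_h+\varepsilon_r$. By~\eqref{errors}, $\|u(t;p)-\Phi c(t;p)\|\le\varepsilon$ for all $p$. This gives (i), and also $\dH(\Phi\Rr,\Rcal)\le\varepsilon$. By construction, $\dH(\Rhat,\Phi\Ccal)\le\varepsilon$. In (ii), $\dH(\Phi\Ccal,\Phi\Rr)\le\eta$ because $\Phi$ is an isometry. Adding the three distances proves (ii).
\end{proof}

This argument uses only~\eqref{errors}, so it applies equally to untruncated models that satisfy~\eqref{errors}.

\subsection{Proof of Proposition~\ref{prop1}}

\subsubsection{The energy estimate}
Say that $z\in H^1(0,T;X)$ has \emph{defect $(\alpha,\beta)$ in $X$ at $p$}, where $\alpha,\beta\in L^2(\Omega\times(0,T))$, if for almost every $t$ and all $v\in X$,
\begin{multline*}
(\dot z,v)+d(p)(\dx z,\dx v)-(f(z;p),v)\\
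=(\alpha,v)+(\beta,\dx v).
\end{multline*}

\begin{lem}\label{lem1}
Let $z$ be such a curve, $y$ a Galerkin trajectory in $X$ at $p$, and $e:=z-y$. Then $\sup_{t\le T}\|e(t)\|$ and $\nu\|\dx e\|_T$ are both at most
\[
K\bigl(\|e(0)\|+\|\alpha\|_T+\|\beta\|_T/\nu\bigr).
\]
\end{lem}

\begin{proof}
Subtracting~\eqref{gal} gives
\begin{multline}\label{erreq}
(\dot e,v)+d(p)(\dx e,\dx v)\\
=(f(z;p)-f(y;p)+\alpha,v)+(\beta,\dx v).
\end{multline}
Take $v=e$. By~\eqref{onesided} and Young's inequality,
\[
\tfrac{d}{dt}\|e\|^2+\nu^2\|\dx e\|^2
\le(2\mu+1)\|e\|^2+\|\alpha\|^2+\|\beta\|^2/\nu^2.
\]
Apply Gronwall's lemma to $\|e(t)\|^2+\nu^2\int_0^t\|\dx e\|^2$.
\end{proof}

\begin{lem}\label{lem2}
For every $p$, $\sup_{t\le T}\|\dot u_h(t)\|\le B$ and $\nu\|\dx\dot u_h\|_T\le B$.
\end{lem}

\begin{proof}
The shifted curve $u_h(\cdot+s)$ has zero defect. Apply Lemma~\ref{lem1} with $y=u_h$, divide by $s$, and let $s\downarrow0$. Since $u_h$ is $C^1$ in a finite-dimensional space, both quantities are at most $K\|\dot u_h(0)\|$. For $v\in X_h$, integration by parts and~\eqref{fem} give
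\[
|(\dx P_hu_0,\dx v)|\le|(\dxx u_0,v)|+hD\|\dx v\|\le5D\|v\|.
\]
Hence~\eqref{gal} at $t=0$ yields $\|\dot u_h(0)\|\le5\dmax D+F$.
\end{proof}

\subsubsection{The uniform FEM--ROM bound}
Fix $p\in P$, let $q$ be a nearest sample, and put $U:=u_h(\cdot;q)$. Let $w$ be the polygon through its snapshots: $w(t_k)=U(t_k)$, and $w$ is affine on each $J_k:=[t_k,t_{k+1}]$. For $s,t\in J_k$, the difference $w(t)-U(s)$ is a convex combination of $U(t_k)-U(s)$ and $U(t_{k+1})-U(s)$. Therefore
\begin{equation}\label{poly}
\begin{gathered}
\|w(t)-U(s)\|\le B\tau,\\
\|\dx(w(t)-U(s))\|^2\le\tau\int_{J_k}\|\dx\dot U\|^2.
\end{gathered}
\end{equation}

\emph{The polygon almost solves the FEM equation.}
Let $\bar U$ and $\bar f$ be the piecewise constant functions of time obtained by averaging $U$ and $f(U;q)$ over each $J_k$. The average of $\dot U$ is $\dot w$, so averaging~\eqref{gal} gives
\[
d(q)(\dx\bar U,\dx v)=(\bar f-\dot w,v)\quad\forall v\in X_h.
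\]
Multiplying by $d(p)/d(q)$ shows that $w$ has, in $X_h$ at $p$, the defect
\begin{align*}
\alpha&=\Bigl(\frac{d(p)}{d(q)}-1\Bigr)(\bar f-\dot w)+\bar f-f(w;p),\\
\beta&=d(p)\,\dx(w-\bar U).
\end{align*}
Here $\|\bar f-\dot w\|\le F+B\le2B$. Averaging~\eqref{poly} over $s$, and using Assumption~\ref{ass2} and Lemma~\ref{lem2}, we get
\[
\|\bar f-f(w;p)\|\le L_P\rho+L_fB\tau,\quad
\|\beta\|_T\le\dmax B\tau/\nu.
\]
Thus $\|\alpha\|_T+\|\beta\|_T/\nu\le\Delta$, where
\[
\Delta:=\sqrt T\Bigl(1+\frac{2B}{\dmin}\Bigr)L_P\rho
+\Bigl(L_f\sqrt T+\frac{\dmax}{\dmin}\Bigr)B\tau.
\]
Since $\|w(0)-u_h(0;p)\|\le L_P\rho$, Lemma~\ref{lem1} gives
\begin{equation}\label{first}
\|w(t)-u_h(t;p)\|\le K(L_P\rho+\Delta).
\end{equation}

\emph{Its projection almost solves the ROM.}
Let $\psi:=w-R_rw$. Inside each $J_k$, $w(t)$ is a convex combination of two columns of $S$, and $\dot w(t)$ is itself a column. By~\eqref{pod},
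\begin{equation}\label{second}
\|\psi(t)\|\le\delta,\qquad\|\dot\psi(t)\|\le\delta.
\end{equation}
By~\eqref{ritz}, the curve $R_rw$ has, in $X_r$ at $p$, the defect
\begin{equation}\label{projdefect}
\bigl(\alpha+f(w;p)-f(R_rw;p)-\dot\psi,\ \beta\bigr).
\end{equation}
Since $\|R_rw(0)-u_r(0;p)\|\le\lambda L_P\rho$, Lemma~\ref{lem1} gives
\begin{multline}\label{third}
\|R_rw(t)-u_r(t;p)\|\\
\le K\bigl(\lambda L_P\rho+\Delta+\sqrt T(1+L_f)\delta\bigr).
\end{multline}
Adding~\eqref{first}, the first bound in~\eqref{second}, and~\eqref{third} gives $\|u_h-u_r\|\le\varepsilon_r$ with $\varepsilon_r$ as in~\eqref{epsr}.

\subsubsection{The PDE--FEM bound}
This bound is quoted from~\cite{thomee} in~\cite{source}. It also follows from Lemma~\ref{lem1}. Fix $p$ and omit it. Let $b_m$ and $g_m$ be the coefficients of $u$ and $f(u)$ in the orthonormal cosine basis of $L^2(\Omega)$. The Neumann condition gives $\dot b_m+d\,(m\pi/L)^2b_m=g_m$. Square this, integrate over $[0,t]$, and sum over $m$. By Parseval's identity and $\|\dx u_0\|\le LD$,
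\begin{multline*}
\int_0^t\bigl(\|\dot u\|^2+d^2\|\dxx u\|^2\bigr)+d\|\dx u(t)\|^2\\
=d\|\dx u_0\|^2+\int_0^t\|f(u)\|^2\le N^2.
\end{multline*}
So $z:=P_hu$ lies in $H^1(0,T;X_h)$, starts at $u_h(0)$, and has defect $\alpha=f(u)-f(z)$, $\beta=d\,\dx(z-u)$. By~\eqref{fem}, $\|u-z\|\le hN/\nu$ and $\|\beta\|_T\le hN$. Lemma~\ref{lem1} gives $\|z-u_h\|\le K(L_f\sqrt T+1)hN/\nu$, and~\eqref{epsh} follows. \hfill$\square$

Any sharper FEM bound, such as a second-order one for smoother data~\cite{thomee}, may replace~\eqref{epsh} in Theorem~\ref{thm1}.

\subsection{The Intermediate Estimates of the Original Proof}

The proof is now complete. Proposition~1 of~\cite{source} also records two estimates involving
\[
E(p):=\sup_{t\le T}\|(I-R_r)u_h(t;p)\|^2+\|(I-R_r)\dot u_h(\cdot;p)\|_T^2.
\]
We did not need them, but they follow quickly.

First, \eqref{projdefect} holds with $u_h(\cdot;p)$ in place of $w$ and $\alpha=\beta=0$. Lemma~\ref{lem1} and the Cauchy--Schwarz inequality give
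\[
\|u_h-u_r\|^2\le\bigl(2+2e^{(2\mu+1)T}(1+L_f^2T)\bigr)E(p).
\]
This is~\cite[(25)]{source}, with our convention $\mu\ge0$.

Second, let $w$ be the polygon, $(\alpha,\beta)$ its defect, and $e:=w-u_h(\cdot;p)$. Taking $v=\dot e$ in~\eqref{erreq} yields
\begin{multline*}
\|\dot e\|_T^2\le\bigl(L_f\|e\|_T+\|\alpha\|_T\bigr)\|\dot e\|_T\\
+\bigl(\dmax\|\dx e\|_T+\|\beta\|_T\bigr)\|\dx\dot e\|_T.
\end{multline*}
Let $C$ denote constants depending only on $T$ and the constants in the assumptions. Both brackets are at most $C(\rho+\tau)$, by the defect bound and Lemma~\ref{lem1}. The other two factors are at most $C$ by Lemma~\ref{lem2}, since $\dot w$ is an average of $\dot U$. Writing $u_h=w-e$ and using~\eqref{first} and~\eqref{second}, we obtain
\[
E(p)\le C(1+\lambda)^2(\sigma_{r+1}^2+\rho+\tau).
\]
This gives $\sup_pE(p)\le C_1\Lambda+C_2\rho_P$, which is~\cite[(27)]{source}, once $\tau\le\Lambda+\rho_P$. That condition holds for all small $\tau$ if $\rho_P>0$. It also does if the sampled trajectories span more than $r$ dimensions, since $\Lambda$ then stays away from zero as $\tau\to0$. In the remaining case, every trajectory lies in $X_r$ for small $\tau$, and $E\equiv0$.

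\section{An Illustration}\label{sec4}

The norm $\lambda$ appears in the constants computed in~\cite[(91), (100)]{source}, although it is missing from the list of dependencies in the statement of their proposition. The following example shows that no proof can remove it.

Take $L=M=d=h=1$, so that $X_h$ consists of the affine functions. Let $f$ be smooth, with $f(0)=f(1)=0$ and $f(s)=12(s-\frac12)$ on $[\frac14,\frac34]$. For $0<a\le\frac1{10}$, let $P=[a,\frac32a]$ and $u_0(p)=\frac12+p\cos\pi x$. The function
\[
\chi:=P_h\cos\pi x=-\tfrac{24}{\pi^2}\bigl(x-\tfrac12\bigr)
\]
satisfies $(\dx\chi,\dx v)=12(\chi,v)$ for $v\in X_h$, and $|p\chi|<\frac14$. Hence $u_h(t;p)=\frac12+p\chi$ for all $t$.

With the single sample $a$ and $r=1$, we have $X_r=\mathrm{span}\{\frac12+a\chi\}$, $\Lambda=0$, and $\rho_P=a/2$, for every $\tau$. By~\eqref{ritz}, $u_r(0;p)=\frac pa(\frac12+a\chi)$. At $p=\frac32a$, this gives
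\[
\|u_h(0;p)-u_r(0;p)\|=\tfrac14.
\]
The constants in the assumptions do not depend on $a$, while $\Lambda+\rho_P\to0$ as $a\to0$. So $C_1$ and $C_2$ cannot depend on those constants alone.

\section{Conclusion}\label{sec5}

We proved the enclosure theorem of~\cite{source} together with the error bounds that make it effective. Comparing both discrete models with the polygon through the snapshots reduces the uniform ROM bound to one energy estimate. For the truncated reaction, this bound holds for every snapshot spacing, requires only Lipschitz dependence on the state and the parameter, and is linear in the sampling radius.

\begin{thebibliography}{99}
\bibitem{source} M.~A.~Ouchdiri, M.~Maghenem, S.~Benjelloun, and A.~Saoud, ``Certified reachable sets for nonlinear reaction--diffusion systems,'' arXiv:2606.24500, 2026.
\bibitem{althoff} M.~Althoff, G.~Frehse, and A.~Girard, ``Set propagation techniques for reachability analysis,'' \emph{Annu. Rev. Control Robot. Auton. Syst.}, vol.~4, pp.~369--395, 2021.
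\bibitem{tran} H.-D.~Tran, W.~Xiang, S.~Bak, and T.~T.~Johnson, ``Reachability analysis for one dimensional linear parabolic equations,'' \emph{IFAC-PapersOnLine}, vol.~51, no.~16, 2018.
\bibitem{kv} K.~Kunisch and S.~Volkwein, ``Galerkin proper orthogonal decomposition methods for parabolic problems,'' \emph{Numer. Math.}, vol.~90, pp.~117--148, 2001.
\bibitem{gjn} B.~Garc\'ia-Archilla, V.~John, and J.~Novo, ``POD-ROM methods: from a finite set of snapshots to continuous-in-time approximations,'' arXiv:2403.06967, 2024.
\bibitem{ggn} B.~Garc\'ia-Archilla, A.~Garc\'ia-Mascaraque, and J.~Novo, ``POD-ROM methods: error analysis for continuous parametrized approximations,'' arXiv:2504.17895, 2025.
\bibitem{mxz} S.~Ma, L.~Xue, and Z.~Zhang, ``Parametric sensitivity of POD reduced-order models for semilinear evolution equations with applications to G-equations,'' arXiv:2607.23212, 2026.
\bibitem{wheeler} M.~F.~Wheeler, ``A priori $L_2$ error estimates for Galerkin approximations to parabolic partial differential equations,'' \emph{SIAM J. Numer. Anal.}, vol.~10, pp.~723--759, 1973.
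\bibitem{cgs} D.~Chapelle, A.~Gariah, and J.~Sainte-Marie, ``Galerkin approximation with proper orthogonal decomposition: new error estimates and illustrative examples,'' \emph{ESAIM Math. Model. Numer. Anal.}, vol.~46, pp.~731--757, 2012.
\bibitem{nsv} R.~H.~Nochetto, G.~Savar\'e, and C.~Verdi, ``A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations,'' \emph{Comm. Pure Appl. Math.}, vol.~53, pp.~525--589, 2000.
\bibitem{koca} T.~Kostova, G.~Oxberry, K.~Chand, and W.~Arrighi, ``Error bounds and analysis of proper orthogonal decomposition model reduction methods using snapshots from the solution and the time derivatives,'' arXiv:1501.02004, 2015.
\bibitem{pao} C.~V.~Pao, \emph{Nonlinear Parabolic and Elliptic Equations}, Plenum Press, 1992.
\bibitem{tw} V.~Thom\'ee and L.~B.~Wahlbin, ``On the existence of maximum principles in parabolic finite element equations,'' \emph{Math. Comp.}, vol.~77, pp.~11--19, 2008.
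\bibitem{thomee} V.~Thom\'ee, \emph{Galerkin Finite Element Methods for Parabolic Problems}, 2nd~ed., Springer, 2006.
\end{thebibliography}
\end{document}
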